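# Repulsion, Temperature and Large Deviations in Non-Null Beta Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue distributions of random matrices provide repulsive priors for the locations of a mixture model. Cremaschi, Wertz and De Iorio (2023) prove a large deviation principle for the prior derived from the matrix-variate Beta distribution. Their theorem, like the other results we know for this matrix, concerns the null case, in which the eigenvalues form a Coulomb gas. We prove the large deviation principle for all three classical non-null Beta matrices: unequal covariances, non-central means and canonical correlations. The population parameter may have full rank. The repulsion parameter $\zeta$ may vary with the dimension $M$, down to and including the high-temperature regime $\zeta\asymp1/M$. The main step is a variational formula for the exponential growth of hypergeometric functions of two matrix arguments. At high temperature, this formula involves the relative entropy with respect to a Dirichlet process.

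## 1. Repulsive priors with a population spectrum

In a Bayesian mixture $\sum_{j=1}^M w_jf(\cdot\mid\theta_j)$, independent locations tend to produce redundant components. Repulsive priors counter this by penalising nearby locations (Petralia et al., 2012), but their normalising constants are usually unknown. Cremaschi et al. (2023) avoid the difficulty by using eigenvalue distributions, among them the Jacobi law on $[0,1]^M$,

$$p_M(\boldsymbol\theta)\propto\prod_{i}\theta_i^{\alpha-1}(1-\theta_i)^{\beta-1}\prod_{i<j}|\theta_i-\theta_j|^{2\zeta}.\tag{1}$$

Their main theorem is a large deviation principle (LDP) for the empirical measure of (1), with a unique zero of the rate function. It assumes that $\zeta$ is fixed and that $\alpha\sim\beta$ grow linearly in $M$.

The law (1) is by now well understood. Hiai and Petz (2006) allow unequal shape parameters in the complex case. Wang and Zeng (2026) allow general ratios and any $\zeta$ with $M\zeta\to\infty$. The regime in which $M\zeta$ has a finite positive limit is covered by García-Zelada (2019). These works all use the fact that the particles interact in pairs.

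That structure is lost as soon as the Beta matrix is sampled under an alternative hypothesis. The density (1) is then multiplied by a hypergeometric function of two matrix arguments (James, 1964), which couples all the eigenvalues to a population spectrum. Johnstone and Onatski (2020) analyse these factors for alternatives of rank one. In full rank and for classical values of $\zeta$, the growth of ${}_0F_0$ is due to Guionnet and Zeitouni (2002), who deduce an LDP for Wishart matrices with general covariance. The growth of ${}_0F_1$ is due to Guionnet and Huang (2023). The closest results to ours are those of Guionnet and Maïda (2005), who apply Laplace's method to a Schur function expansion, and of Guionnet and Huang (2024), who find the asymptotics of Jack polynomials for each fixed $\zeta$. At high temperature, the results we know keep one argument of bounded rank (Benaych-Georges et al., 2022).

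We prove the LDP for the three non-null Beta laws, in full rank, whenever $M\zeta$ has a limit in $(0,\infty]$. We are not aware of an earlier LDP for these laws in full rank, even for real matrices. The null LDP is used as an input. For fixed $\zeta$, our Lemma 3 overlaps with Guionnet and Huang (2024, Theorem 1.7). We give a different proof, which allows $\zeta$ to vary and reaches high temperature.

Section 2 collects the tools and Section 3 introduces the three laws. Section 4 states the results and derives them from five lemmas. Section 5 discusses consequences and limitations. The lemmas are proved in Appendix A.

## 2. General concepts of Jack polynomials and interlacing

We write $F_\mu$ for the distribution function of $\mu$, and $H(\mu|\nu)=\int\log\frac{d\mu}{d\nu}d\mu$ for relative entropy. Spaces of probability measures carry the weak topology. Throughout,

$$L=M\zeta,\qquad r=M^2\zeta .$$

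### 2.1 Jack polynomials

Partitions $\lambda$ have at most $M$ parts. The cell $(i,j)$ of $\lambda$ has content $e=j-1-\zeta(i-1)$, arm $\mathsf a=\lambda_i-j$ and leg $\mathsf l=\lambda_j'-i$. Put $(u)_\lambda=\prod_{\rm cells}(u+e)$.

Let $C_\lambda$ be the Jack polynomial of parameter $1/\zeta$, normalised by $\sum_{|\lambda|=k}C_\lambda(\mathbf x)=(\sum_ix_i)^k/k!$. This is the usual $C_\lambda$ divided by $|\lambda|!$. Put $\Phi_\lambda=C_\lambda/C_\lambda(\mathbf 1)$. The following identities are standard (Stanley, 1989; Baker and Forrester, 1997; Forrester, 2010, Chapters 12–13):

$$C_\lambda(\mathbf 1)=\prod_{\rm cells}\frac{L+e}{(\mathsf a+\zeta\mathsf l+1)(\mathsf a+\zeta\mathsf l+\zeta)},\qquad\sum_\lambda(u)_\lambda C_\lambda(\mathbf x)=\prod_i(1-x_i)^{-u}\quad(|x_i|<1),\tag{2}$$

$$\sum_i\partial_i\Phi_\lambda=\sum_{\kappa:\,\kappa\nearrow\lambda}\binom\lambda\kappa\Phi_\kappa,\qquad\Big(\sum_ix_i\Big)C_\kappa=\sum_{\lambda:\,\kappa\nearrow\lambda}\binom\lambda\kappa C_\lambda .\tag{3}$$

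Here $\kappa\nearrow\lambda$ means that $\lambda$ is $\kappa$ with one cell added, and $\binom\lambda\kappa\ge0$. The hypergeometric function of two arguments is

$${}_pF_q(\mathbf u;\mathbf v;\mathbf x,\mathbf y)=\sum_\lambda\frac{\prod_{i\le p}(u_i)_\lambda}{\prod_{j\le q}(v_j)_\lambda}\,C_\lambda(\mathbf 1)\Phi_\lambda(\mathbf x)\Phi_\lambda(\mathbf y).$$

Let $\mathbf w^k\sim\mathrm{Dir}_k(\zeta,\dots,\zeta)$, for $k\le M$, be independent. Start from $\mathbf x^M=\mathbf x$, and let $\mathbf x^{k-1}$ be the zeros of $\sum_iw_i^k\prod_{j\ne i}(x_j^k-z)$. Each row is listed in increasing order, and consecutive rows interlace.

The transition law is the Dixon–Anderson density (Forrester, 2010, Chapter 4). Okounkov and Olshanski (1997) show that $\mathbb E[\Phi_\lambda(\mathbf x^{k-1})\mid\mathbf x^k]=\Phi_\lambda(\mathbf x^k)$ if $\lambda$ has fewer than $k$ parts. Also, adding a full column to $\lambda$ multiplies $\Phi_\lambda$ by the product of its variables. Iterating these two facts gives, for positive $\mathbf x$,

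$$\Phi_\lambda(\mathbf x)=\mathbb E\prod_{k=1}^Md_k^{\lambda_k},\qquad d_k=\frac{\prod_ix_i^k}{\prod_ix_i^{k-1}}=\Big(\sum_i\frac{w_i^k}{x_i^k}\Big)^{-1}\le\max_ix_i.\tag{4}$$

The array is translated when $\mathbf x$ is. Hence, for $\mathbf x\ge0$, the quantity $\Phi_\lambda(\mathbf x+\varepsilon\mathbf 1)$ is non-negative and non-decreasing in $\varepsilon\ge0$.

### 2.2 Phases, paths and controls

Let $P_c(x)=c/(\pi(x^2+c^2))$ and $\chi=\mathbf 1_{[0,\infty)}$. For a probability measure $\nu$ on $\mathbb R$, put $m_\nu(z)=\int(y-z)^{-1}d\nu(y)$ for $\operatorname{Im}z>0$. The boundary value $m_\nu(x+i0)$ exists and is finite and non-zero for almost every $x$. The *phase* of $\nu$ is

$$\xi_\nu(x)=\pi^{-1}\arg m_\nu(x+i0)\in[0,1].$$

It satisfies $\arg m_\nu(x+ic)=\pi(P_c*\xi_\nu)(x)$.

Conversely, let $0\le\xi\le1$ and $\int|\xi-\chi|(1+|y|)^{-1}dy<\infty$. Then $\xi$ is the phase of exactly one probability measure $\nu$, given by

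$$m_\nu(z)=-\frac1z\exp\int\frac{\xi(y)-\chi(y)}{y-z}\,dy.\tag{5}$$

This is the Markov–Krein correspondence (Kerov, 1998).

A *path* is a function $h(t,x)=tF_{\mu_t}(x)$ on $[0,1]\times\mathbb R$, where the $\mu_t$ are probability measures and $0\le h(t,x)-h(s,x)\le t-s$ for $s\le t$. These are the compressions of Johnston and Prochno (2024), who study their large deviations for $\zeta=1$. We call $\mu_1$ the *top* of $h$, and we use the metric

$$d(h,\tilde h)=\sup_t\int|h-\tilde h|(t,x)\,\frac{dx}{1+x^2}.$$

Paths whose top is supported in $[0,R]$ form a compact set $\mathcal X_R$, by the theorems of Helly and Arzelà–Ascoli.

For a probability measure $\omega$ on $[0,1]$, let $\omega\star\mu$ be its image under the quantile function of $\mu$. If $\omega(\{0,1\})=0$, then $F_{\omega\star\mu}=F_\omega\circ F_\mu$.

A *control* is a measurable family $(Q_t)_{t\in[0,1]}$ of laws of $\omega$ without fixed atoms: for almost every $t$, we have $Q_t(\omega(\{u\})>0)=0$ for all $u\in[0,1]$. The control *drives* $h$ if

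$$\partial_th(t,x)=\int\xi_{\omega\star\mu_t}(x)\,Q_t(d\omega)\quad\text{for almost every }(t,x).$$

Let $\mathcal D_s$ be the law of the Dirichlet process on $[0,1]$ with uniform base measure of mass $s$. For $h\in\mathcal X_R$, let $\nu_t$ be the probability measure with phase $\partial_th(t,\cdot)$. The *cost* of $h$ at temperature $T$ is

$$J_0(h)=\int_0^1t\,H(\mu_t|\nu_t)\,dt,\qquad J_T(h)=T\inf_{Q\text{ drives }h}\int_0^1H(Q_t|\mathcal D_{t/T})\,dt\quad(T>0).$$

The array of Section 2.1 defines a path $h_M$ by $h_M(k/M,x)=M^{-1}\#\{i:x_i^k\le x\}$ and linear interpolation in $t$. Put

$$\mu^k=\frac1k\sum_i\delta_{x_i^k},\qquad\omega^k=\sum_iw_i^k\,\mathrm{Unif}\Big(\frac{i-1}k,\frac ik\Big),\qquad\nu^k=\omega^k\star\mu^k=\sum_iw_i^k\delta_{x_i^k}.$$

The function $m_{\nu^k}(x)=\prod_j(x_j^{k-1}-x)/\prod_i(x_i^k-x)$ is negative exactly where the counting functions of the two rows differ. Therefore

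$$\partial_th_M(t,\cdot)=\xi_{\nu^{\lceil Mt\rceil}}\quad\text{almost everywhere.}\tag{6}$$

Finally, the weights are recorded in the probability measure $\Pi_M(dt,d\omega)=dt\,\delta_{\omega^{\lceil Mt\rceil}}(d\omega)$.

## 3. Repulsive priors obtained from non-null Beta matrices

Put $n_1=\alpha+\zeta(M-1)$ and $n=\alpha+\beta+2\zeta(M-1)$. Given a population spectrum $\boldsymbol\rho\in[0,\infty)^M$, consider the density

$$p_M(\boldsymbol\theta)\,\mathcal L_M(\boldsymbol\rho,\boldsymbol\theta),\tag{7}$$

where $\mathcal L_M$ is one of

$$\begin{aligned}
&\text{(I)}&&\textstyle\prod_i(1-\rho_i)^{n_1}\;{}_1F_0(n;\boldsymbol\rho,\boldsymbol\theta),\\
&\text{(II)}&&e^{-L\sum_i\rho_i}\;{}_1F_1(n;n_1;L\boldsymbol\rho,\boldsymbol\theta),\\
&\text{(III)}&&\textstyle\prod_i(1-\rho_i)^{n}\;{}_2F_1(n,n;n_1;\boldsymbol\rho,\boldsymbol\theta).
\end{aligned}$$

In (I) and (III) we require $\rho_i<1$. The integral of Kadell (1997) states that $\int\Phi_\lambda\,p_M=(n_1)_\lambda/(n)_\lambda$. Together with (2), it shows that (7) is a probability density for every $\zeta>0$. Taking $\boldsymbol\rho=\mathbf 0$ gives (1).

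For $\zeta=1/2$, $n_1=N_1/2$ and $n=(N_1+N_2)/2$, these are the classical non-null laws (James, 1964; Muirhead, 1982, Chapters 8, 10 and 11).

- **Unequal covariances (I).** The $\theta_i$ are the eigenvalues of $\mathbf S_1(\mathbf S_1+\mathbf S_2)^{-1}$, for independent $\mathbf S_j\sim W_M(N_j,\boldsymbol\Sigma_j)$. The $1-\rho_i$ are the eigenvalues of $\boldsymbol\Sigma_1^{-1}\boldsymbol\Sigma_2$. The condition $\rho_i\ge0$ can be arranged by multiplying $\mathbf S_1$ by a constant, which moves the $\theta_i$ by a homeomorphism of $[0,1]$. For general $\zeta$, see Dubbs and Edelman (2014).
- **Non-central means (II).** The covariances agree, but $\mathbf S_1$ is non-central Wishart. Its non-centrality matrix has eigenvalues $M\rho_i$.
- **Canonical correlations (III).** The $\theta_i$ and $\rho_i$ are the squared sample and population canonical correlations between Gaussian vectors of dimensions $M$ and $N_1$, with $N_1+N_2$ degrees of freedom.

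## 4. Large Deviations

All parameters may depend on $M$. We assume that

$$1/L\to T\in[0,\infty),\qquad\alpha/L\to a\in(0,\infty),\qquad\beta/L\to b\in(0,\infty),\tag{8}$$

with $\alpha$ and $\beta$ fixed when $T>0$. Every fixed $\zeta$ corresponds to $T=0$. The case $T>0$ is the high-temperature regime, in which $r\sim M/T$.

Under (8), the empirical measure of the null law (1) satisfies the LDP on $\mathcal M([0,1])$ with speed $r$ and rate function

$$I_{\rm null}(\mu)=B-\iint\log|x-y|\,d\mu(x)d\mu(y)+\begin{cases}-\int\big(a\log x+b\log(1-x)\big)d\mu(x),&T=0,\\ T\,H(\mu\,|\,\mathrm{Beta}(\alpha,\beta)),&T>0.\end{cases}\tag{9}$$

The constant $B$ makes the minimum zero. See Wang and Zeng (2026, Theorem 1.1 and Example 2) for $T=0$, and García-Zelada (2019) for $T>0$.

We now define the correction to (9). A partition is represented by its profile $f_\lambda(t)=\lambda_{\lceil Mt\rceil}/L$. Let $\mathcal F$ be the set of bounded non-increasing functions $f:(0,1]\to[0,\infty)$, required to take values in $T\mathbb Z$ if $T>0$. Put $[s]=T\lfloor s/T\rfloor$ if $T>0$, and $[s]=s$ if $T=0$. Define

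$$f^*(s)=|\{t:f(t)>s\}|,\qquad k_f(t,s)=f(t)-[s]+f^*(s)-t.$$

For a positive continuous function $g$ on $[-1,\infty)$, the hook integral of $f$ is

$$\mathcal E_g(f)=\int_0^1\!\!\int_0^{f(t)}\log\frac{(1+[s]-t)\,g([s]-t)}{k_f(t,s)\,(k_f(t,s)-T)}\,ds\,dt.$$

For $\varepsilon>0$ and $\mu$ compactly supported in $[0,\infty)$, put

$$\Lambda^\varepsilon(f,h)=\int_0^1f(t)\,\frac d{dt}\Big[t\int\log(x+\varepsilon)\,d\mu_t(x)\Big]dt,\qquad\mathcal S^\varepsilon(f,\mu)=\sup_{h\text{ with top }\mu}\big\{\Lambda^\varepsilon(f,h)-J_T(h)\big\}.$$

Finally, let $\mathcal S=\inf_{\varepsilon>0}\mathcal S^\varepsilon$ and

$$\Psi_g(\sigma,\mu)=\sup_{f\in\mathcal F}\big\{\mathcal E_g(f)+\mathcal S(f,\sigma)+\mathcal S(f,\mu)\big\}.$$

**Theorem 1.** *Assume (8). Suppose that $\boldsymbol\rho\in[0,\bar\rho]^M$ for a fixed $\bar\rho$, with $\bar\rho<1$ in cases (I) and (III), and that its empirical measure converges to $\sigma$. Let $\boldsymbol\theta$ have density (7). Then $M^{-1}\sum_i\delta_{\theta_i}$ satisfies the LDP on $\mathcal M([0,1])$ with speed $\zeta M^2$ and good rate function*

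$$I(\mu)=I_{\rm null}(\mu)-\Psi_g(\sigma,\mu)+\Gamma.$$

*With $\bar n_1=a+1$ and $\bar n=a+b+2$, the function $g$ and the constant $\Gamma$ are as follows.*

| Case | $g(e)$ | $\Gamma$ |
|---|---|---|
| (I) | $\bar n+e$ | $-\bar n_1\int\log(1-x)\,d\sigma$ |
| (II) | $(\bar n+e)/(\bar n_1+e)$ | $\int x\,d\sigma$ |
| (III) | $(\bar n+e)^2/(\bar n_1+e)$ | $-\bar n\int\log(1-x)\,d\sigma$ |

*The function $\Psi_g(\sigma,\cdot)$ is finite and continuous. If $T=0$, then $I$ does not depend on the sequence $\zeta$ and has exactly one zero.*

The theorem of Cremaschi et al. (2023) is the case $\boldsymbol\rho=\mathbf 0$, $\zeta$ fixed and $a=b$, after the speed is changed from $N_1^2$ to $\zeta M^2$. Their displayed rate function has a factor 2 on the double integral which is absent from the kernel $F$ in their proof. Formula (9) agrees with the kernel.

Theorem 1 rests on the following asymptotic formula.

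**Theorem 2.** *Let $1/L\to T\in[0,\infty)$ and $p\le q+1$. Suppose that $u_i/L\to\bar u_i$ and $v_j/L\to\bar v_j$, with all limits in $(1,\infty)$. Let $\mathbf x\in[0,\bar\rho]^M$ and $\mathbf y\in[0,1]^M$ have empirical measures converging to $\sigma$ and $\mu$, where $\bar\rho<1$ if $p=q+1$. Then, with $g(e)=\prod_i(\bar u_i+e)/\prod_j(\bar v_j+e)$,*

$$\lim_{M\to\infty}\frac1{\zeta M^2}\log{}_pF_q\big(\mathbf u;\mathbf v;L^{1+q-p}\mathbf x,\mathbf y\big)=\Psi_g(\sigma,\mu)\in[0,\infty).$$

We derive both theorems from five lemmas. In these lemmas and in Theorem 2, $M$ may run through any subsequence.

The first two lemmas show that a control determines its path, with no regularity assumption on either. They adapt the principle that an order-preserving, conservative evolution is an $L^1$ contraction (Crandall and Tartar, 1980). Comparison principles for other spectral flows appear in Bertucci et al. (2022). Put

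$$\tau_c(\nu)=\int\frac{y^2}{y^2+c^2}\,d\nu(y),\qquad\ell_c(\mu)=\int\log\Big(1+\frac{y^2}{c^2}\Big)d\mu(y).$$

**Lemma 1.** *Suppose that $F_\nu\ge F_{\tilde\nu}$ on a Borel set $G$ and $F_\nu\le F_{\tilde\nu}$ off $G$. Then, for $c>0$,*

$$\int_G(\xi_\nu-\xi_{\tilde\nu})P_c\,dx\ge-4\big(\tau_c(\nu)+\tau_c(\tilde\nu)\big).$$

*Proof*: Appendix A.1. ∎

**Lemma 2.** *(i) Suppose that one control drives two paths $h,\tilde h$ with tops $\mu,\tilde\mu$. Then, for $c\ge1$,*

$$d(h,\tilde h)\le\pi c\Big(\int|F_\mu-F_{\tilde\mu}|P_c\,dx+8\ell_c(\mu)+8\ell_c(\tilde\mu)\Big).$$

*In particular, a control drives at most one path with a given compactly supported top.*

*(ii) Let $\mathbf x\in[0,R]^M$ have empirical measure converging to $\mu$. Take deterministic weights such that $\Pi_M\to dt\,Q_t(d\omega)$, where $Q$ is a control. Then $h_M$ converges to a path with top $\mu$ which is driven by $Q$.*

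*Proof*: Appendix A.2. ∎

**Lemma 3.** *Let $1/L\to T$, and let $\mathbf x\in[0,R]^M$ have empirical measure converging to $\mu$. Suppose that $\lambda_1\le KL$ for a fixed $K$, and that $f_\lambda\to f$ almost everywhere. Then, for every $\varepsilon>0$,*

$$r^{-1}\log\Phi_\lambda(\mathbf x+\varepsilon\mathbf 1)\to\mathcal S^\varepsilon(f,\mu).$$

*Proof*: Appendix A.3. ∎

Write the series of Theorem 2 as $Z(\mathbf x,\mathbf y)=\sum_\lambda c_\lambda\Phi_\lambda(\mathbf x)\Phi_\lambda(\mathbf y)$. Let $Z^K$ be its restriction to $\lambda_1\le KL$.

**Lemma 4.** *Under the assumptions of Theorem 2, the following hold.*

*(i) If $\lambda_1\le KL$ and $f_\lambda\to f$ almost everywhere, then $r^{-1}\log c_\lambda\to\mathcal E_g(f)$.*

*(ii) We have $1\le Z^K\le Z\le e^{O(r)}$, and $\lim_{K\to\infty}\limsup_Mr^{-1}\log(Z/Z^K)=0$.*

*(iii) There is a constant $C_K$ such that, for $0<\varepsilon\le1$ and large $M$,*

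$$Z^K(\mathbf x,\mathbf y)\le Z^K(\mathbf x+\varepsilon\mathbf 1,\mathbf y+\varepsilon\mathbf 1)\le e^{C_K\varepsilon r}Z^K(\mathbf x,\mathbf y).$$

*Proof*: Appendix A.4. ∎

**Lemma 5.** *In Theorem 1, take $\zeta=1/2$, $N_1=\lfloor(1+a)M\rfloor$ and $N_2=\lfloor(1+b)M\rfloor$. For each $k\ge1$ there are numbers $m_{k,M}$ such that, for every $\delta>0$,*

$$\limsup_MM^{-2}\log\mathbb P\Big(\Big|M^{-1}\sum_i\theta_i^k-m_{k,M}\Big|>\delta\Big)<0.$$

*Proof*: Appendix A.5. ∎

**Proof of Theorem 2.** Fix $K>0$ with $K\notin T\mathbb Z$. The set $\mathcal F_K=\{f\in\mathcal F:f\le K\}$ is compact in $L^1$. By Helly's theorem, every sequence of profiles with $\lambda_1\le KL$ has a subsequence converging almost everywhere to an element of $\mathcal F_K$. Conversely, each $f\in\mathcal F_K$ is the limit of such a sequence: take $\lambda_i=\lfloor Lf(i/M)\rfloor$ if $T=0$, and $\lambda_i=f(i/M)/T$ if $T>0$.

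The partitions in $Z^K$ have size at most $Kr$, so there are $e^{O(\sqrt r)}$ of them. Only the largest term therefore matters. Lemmas 3 and 4(i) give

$$r^{-1}\log Z^K(\mathbf x+\varepsilon\mathbf 1,\mathbf y+\varepsilon\mathbf 1)\to\sup_{f\in\mathcal F_K}\big\{\mathcal E_g(f)+\mathcal S^\varepsilon(f,\sigma)+\mathcal S^\varepsilon(f,\mu)\big\}.$$

These two lemmas hold along all approximating sequences, so a diagonal argument shows that the expression in braces is continuous on $\mathcal F_K$. By Lemma 3 and the remark after (4), it decreases as $\varepsilon\downarrow0$. On a compact set, such a limit commutes with the supremum. Lemma 4(iii) now yields

$$r^{-1}\log Z^K(\mathbf x,\mathbf y)\to\sup_{f\in\mathcal F_K}\big\{\mathcal E_g(f)+\mathcal S(f,\sigma)+\mathcal S(f,\mu)\big\}.$$

Let $K\to\infty$ and apply Lemma 4(ii). ∎

**Proof of Theorem 1.** Write $\mu_{\boldsymbol\theta}$ for the empirical measure. By Theorem 2,

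$$r^{-1}\log\mathcal L_M(\boldsymbol\rho,\boldsymbol\theta)\to\Psi_g(\sigma,\mu)-\Gamma$$

whenever $\mu_{\boldsymbol\theta}\to\mu$ along a subsequence. Every $\mu$ is a limit of empirical measures, so a diagonal argument shows that $\Psi_g(\sigma,\cdot)$ is continuous. Compactness of $\mathcal M([0,1])$ then gives

$$\sup_{\boldsymbol\theta\in[0,1]^M}\big|r^{-1}\log\mathcal L_M(\boldsymbol\rho,\boldsymbol\theta)-\Psi_g(\sigma,\mu_{\boldsymbol\theta})+\Gamma\big|\to0.\tag{10}$$

The LDP follows from (9), (10) and Varadhan's lemma. The rate function is good and has a zero because the space is compact.

If $T=0$, the formula for $I$ involves only $a$, $b$ and $\sigma$. We may therefore study its zeros in the setting of Lemma 5. By the LDP lower bound, each neighbourhood of a zero has probability $e^{-o(M^2)}$. Lemma 5 then forces $m_{k,M}$ to converge to the $k$-th moment of that zero. Thus all zeros have the same moments, and they coincide. ∎

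## 5. Discussion

The laws (7) keep the repulsion and the known normalising constant of the Jacobi prior, while the spectrum $\boldsymbol\rho$ gives additional freedom in placing the locations. When $M\zeta\to\infty$, Theorem 1 shows that their empirical measure converges almost surely, to the same limit as for real matrices.

The estimate (10) also identifies testing exponents. For instance, the relative entropy of (1) with respect to (7), divided by $\zeta M^2$, tends to $\Gamma-\Psi_g(\sigma,\mu_0)$, where $\mu_0$ is the zero of $I_{\rm null}$. The case $p=q=0$ of Theorem 2 is a high-temperature counterpart of the spherical integral limit of Guionnet and Zeitouni (2002).

We have not proved that the zero of $I$ is unique for $T>0$ and $\sigma\ne\delta_0$. Unbounded population spectra, the degenerate ratios $a,b\in\{0,\infty\}$, and the regime $M\zeta\to0$ are also not treated.

## Appendix A: Proofs

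### A.1: Proof of Lemma 1

**Step 1.** We show that if $F_{\hat\nu}\ge F_\nu$, then $\xi_{\hat\nu}\le\xi_\nu$ almost everywhere on $\{F_{\hat\nu}=F_\nu\}$.

Put $E=F_{\hat\nu}-F_\nu\ge0$. At almost every zero $x$ of $E$, the function $E$ is differentiable and both transforms have finite non-zero boundary values. Since $x$ is a minimum of $E$, we have $E(x+u)=o(|u|)$. Integration by parts gives

$$(m_{\hat\nu}-m_\nu)(x+i\eta)=\int E(x+u)\,\frac{u^2-\eta^2+2iu\eta}{(u^2+\eta^2)^2}\,du.$$

The real part is at least $-\eta^{-2}\int_{|u|<\eta}E(x+u)\,du=o(1)$. The imaginary part tends to zero, because $E(x+u)/u$ is bounded and vanishes at $u=0$, while $2u^2\eta/(\pi(u^2+\eta^2)^2)$ is an approximate identity.

Hence $m_{\hat\nu}(x+i0)-m_\nu(x+i0)\in[0,\infty)$. In the closed upper half-plane, a translation to the right cannot increase the argument. This proves the claim.

**Step 2.** We show that

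$$\Big|\int(\xi_\nu-F_\nu)P_c\,dx\Big|\le2\tau_c(\nu).\tag{11}$$

Put $\varphi=\arctan(y/c)$, $\tau=\tau_c(\nu)=\int\sin^2\varphi\,d\nu$ and $N=\int\sin\varphi\cos\varphi\,d\nu$. Since $(y-ic)^{-1}=ic^{-1}e^{-i\varphi}\cos\varphi$,

$$\pi\int\xi_\nu P_c=\frac\pi2-\arctan\frac N{1-\tau},\qquad\pi\int F_\nu P_c=\frac\pi2-\int\varphi\,d\nu.$$

The bound (11) is trivial if $\tau\ge1/2$. Otherwise, the inequalities $|N|\le1/2$ and $N^2\le\tau$ give $|\arctan(N/(1-\tau))-N|\le7\tau/6$. Moreover $|\varphi-\sin\varphi\cos\varphi|\le\pi\sin^2\varphi$, so $|N-\int\varphi\,d\nu|\le\pi\tau$. This proves (11).

**Step 3.** Let $F_{\hat\nu}=\max(F_\nu,F_{\tilde\nu})$. By Step 1, almost everywhere, $\xi_{\hat\nu}\le\xi_\nu$ on $G$ and $\xi_{\hat\nu}\le\xi_{\tilde\nu}$ off $G$. Using (11) and $F_{\hat\nu}\ge F_{\tilde\nu}$, we obtain

$$\int_G(\xi_\nu-\xi_{\tilde\nu})P_c\ge\int(\xi_{\hat\nu}-\xi_{\tilde\nu})P_c\ge-2\tau_c(\hat\nu)-2\tau_c(\tilde\nu).$$

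The quantile function of $\hat\nu$ is the minimum of those of $\nu$ and $\tilde\nu$. Thus $\tau_c(\hat\nu)\le\tau_c(\nu)+\tau_c(\tilde\nu)$, and the lemma follows. ∎

### A.2: Proof of Lemma 2

**(i)** By the Cauchy–Schwarz inequality, $|c\,m_\nu(ic)|^2\le1-\tau_c(\nu)$. Taking logarithms in (5) gives

$$\tau_c(\nu)\le\int|\xi_\nu-\chi|(y)\,\frac{2|y|}{y^2+c^2}\,dy,$$

the bound being trivial if the integral diverges. For each $y$, the quantity $|\xi-\chi(y)|$ is affine in $\xi\in[0,1]$. Since $Q$ drives $h$ and $\int_0^1\partial_th\,dt=F_\mu$, it follows that

$$\int_0^1\!\!\int\tau_c(\omega\star\mu_t)\,Q_t(d\omega)\,dt\le\int|F_\mu-\chi|\,\frac{2|y|}{y^2+c^2}\,dy=\ell_c(\mu).\tag{12}$$

Put $G_t=\{x:h(t,x)>\tilde h(t,x)\}$. Paths are Lipschitz in $t$, so

$$\int(h-\tilde h)_+(s,x)P_c\,dx=\int(F_\mu-F_{\tilde\mu})_+P_c\,dx-\int_s^1\!\!\int_{G_t}(\partial_th-\partial_t\tilde h)P_c\,dx\,dt.$$

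Since $F_\omega$ is non-decreasing, Lemma 1 applies to $\omega\star\mu_t$, $\omega\star\tilde\mu_t$ and $G_t$. By (12), the last term, including its sign, is at most $4\ell_c(\mu)+4\ell_c(\tilde\mu)$.

Exchange $h$ and $\tilde h$, add the two estimates, and use $(1+x^2)^{-1}\le\pi cP_c(x)$. This gives the inequality. If $\mu=\tilde\mu$ is supported in $[-R,R]$, then $c\ell_c(\mu)\le R^2/c$, and letting $c\to\infty$ gives uniqueness.

**(ii)** By compactness and (i), it suffices to show that every limit point $h$ of $h_M$ is driven by $Q$. By (6), for $z=x+i\eta$,

$$\pi\,(P_\eta*h_M(s,\cdot))(x)=\int\mathbf 1_{t\le s}\arg m_{\omega\star\mu^{\lceil Mt\rceil}}(z)\,\Pi_M(dt,d\omega).\tag{13}$$

Let $h_M\to h$ and $(t_M,\omega_M)\to(t,\omega)$, with $t>0$. Then $\mu^{\lceil Mt_M\rceil}\to\mu_t$. The quantile functions converge continuously at every interior continuity point of the limiting quantile function, hence outside a countable set. For almost every $t$, this set has $\omega$-measure zero for $Q_t$-almost every $\omega$. For such $\omega$,

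$$\omega_M\star\mu^{\lceil Mt_M\rceil}\to\omega\star\mu_t.$$

The extended continuous mapping theorem now allows us to pass to the limit in (13). A bounded function is determined by its Poisson integral, so

$$h(s,\cdot)=\int_0^s\!\!\int\xi_{\omega\star\mu_t}\,Q_t(d\omega)\,dt\quad\text{almost everywhere.}\qquad∎$$

### A.3: Proof of Lemma 3

For $h\in\mathcal X_R$, integration by parts gives

$$\Lambda^\varepsilon(f,h)=\int_0^1f(t)\Big[\log(R+\varepsilon)-\int_0^R\frac{\partial_th(t,x)}{x+\varepsilon}\,dx\Big]dt.$$

This is Lipschitz in $f\in L^1$, uniformly in $h$. It is continuous in $h$, because convergence of paths implies weak-$*$ convergence of $\partial_th$.

By (4), $\Phi_\lambda(\mathbf x+\varepsilon\mathbf 1)=\mathbb E\exp(r\Lambda^\varepsilon(f_\lambda,h_M))$. Writing $\Lambda=\Lambda^\varepsilon(f,\cdot)$, it remains to prove that

$$r^{-1}\log\mathbb E\,e^{r\Lambda(h_M)}\to\sup_{h\text{ with top }\mu}\{\Lambda(h)-J_T(h)\}.\tag{14}$$

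**The case $T>0$.** The $\omega^k$ are independent. If $k/M\to t>0$, then $k\zeta\to t/T$, and the aggregation property of Dirichlet vectors shows that $\omega^k$ converges in law to $\mathcal D_{t/T}$. Hence, for continuous $\phi$,

$$\frac1M\log\mathbb E\,e^{M\int\phi\,d\Pi_M}\to\int_0^1\log\int e^{\phi(t,\omega)}\,\mathcal D_{t/T}(d\omega)\,dt.$$

The limit is finite and Gateaux differentiable, and $\Pi_M$ lies in a compact set. By the abstract Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Corollary 4.6.14), $\Pi_M$ satisfies the LDP with speed $M$, and the rate is the Legendre transform of this limit.

Test functions depending only on $t$ show that the rate is infinite unless $\Pi=dt\,Q_t(d\omega)$. In that case it equals $\int_0^1H(Q_t|\mathcal D_{t/T})\,dt$. The upper bound for the transform is the Donsker–Varadhan formula for each $t$. The lower bound follows from Jensen's inequality and the same formula on the product space. At speed $r\sim M/T$, the rate is multiplied by $T$.

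If the rate at $\Pi$ is finite, then $Q_t\ll\mathcal D_{t/T}$ for almost every $t$, so $Q$ is a control. The LDP lower bound provides weights with $\Pi_M\to\Pi$. By Lemma 2, $Q$ therefore drives exactly one path $h[\Pi]$ with top $\mu$. Lemma 2(ii) also shows, by contradiction, that for each $\delta>0$ there is a neighbourhood $O$ of $\Pi$ such that, for large $M$,

$$\Pi_M\in O\quad\Longrightarrow\quad|\Lambda(h_M)-\Lambda(h[\Pi])|\le\delta.$$

Restricting the expectation to $\{\Pi_M\in O\}$ gives the lower bound in (14).

For the upper bound, shrink each $O$ so that the rate on its closure is at least the rate at $\Pi$ minus $\delta$. Around each point of infinite rate, choose a neighbourhood on whose closure the rate exceeds $1/\delta$. Extract a finite subcover, use the boundedness of $\Lambda$ on neighbourhoods of the second kind, and let $\delta\to0$.

**The case $T=0$: lower bound.** Fix $h$ with top $\mu$ and $J_0(h)<\infty$, and fix $\delta>0$. We smooth by the Cauchy law, as in Guionnet and Zeitouni (2002).

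Write $\mu_{t,\eta}=P_\eta*\mu_t$, $\nu_{t,\eta}=P_\eta*\nu_t$ and $h^\eta=P_\eta*h$. Since $m_{\nu_{t,\eta}}(z)=m_{\nu_t}(z+i\eta)$, the phase of $\nu_{t,\eta}$ is $\partial_th^\eta$. Let $\omega_t$ be the image of $\nu_{t,\eta}$ under $F_{\mu_{t,\eta}}$. It has a positive density $\psi(t,\cdot)$ on $(0,1)$, and the control $Q_t=\delta_{\omega_t}$ drives $h^\eta$. Convolution decreases relative entropy, so

$$-\iint t\log\psi(t,u)\,du\,dt=\int_0^1t\,H(\mu_{t,\eta}|\nu_{t,\eta})\,dt\le J_0(h).\tag{15}$$

As $\eta\to0$, we have $d(h^\eta,h)\to0$ and

$$\ell_c(P_\eta*\mu)=\int\log\frac{y^2+(c+\eta)^2}{c^2}\,d\mu\to\ell_c(\mu)\le\frac{R^2}{c^2}.$$

Choose first $c$ large and then $\eta$ small. By Lemma 2(i), any path with top $\mu$ driven by $Q$ is then within $\delta/2$ of $h$. By Lemma 2(ii), there is an open neighbourhood $O$ of $dt\,\delta_{\omega_t}$ such that $\Pi_M\in O$ implies $d(h_M,h)<\delta$ for large $M$.

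We next estimate $\mathbb P(\Pi_M\in O)$. Let $\bar\psi$ be the conditional expectation of $\psi$ on a dyadic grid, under the measure $2t\,dt\,du$. It is a positive step function, and each $\bar\psi(t,\cdot)$ is the density of a probability measure $\bar\omega_t$. By Jensen's inequality, $-\iint t\log\bar\psi\le J_0(h)$. By martingale convergence, $dt\,\delta_{\bar\omega_t}\in O$ if the grid is fine enough.

Write $w_i^k=\gamma_{ki}/\sum_j\gamma_{kj}$, with independent $\gamma_{ki}\sim\mathrm{Gamma}(\zeta,1)$. Let $\psi_{ki}$ be the average of $\bar\psi(k/M,\cdot)$ over $((i-1)/k,i/k)$. Let $\mathbb P'$ be the law under which each $\gamma_{ki}$ has scale $\psi_{ki}$ instead of 1. Then

$$\frac1rH(\mathbb P'|\mathbb P)=\frac1{M^2}\sum_{k,i}(\psi_{ki}-1-\log\psi_{ki})\to-\iint t\log\bar\psi\le J_0(h).$$

For almost every $t$ and $k=\lceil Mt\rceil$, consider $(k\zeta)^{-1}\sum_{i\le uk}\gamma_{ki}$ under $\mathbb P'$. Its mean tends to $F_{\bar\omega_t}(u)$, and its variance is $O(1/(k\zeta))\to0$. Hence $\mathbb P'(\Pi_M\in O)\to1$.

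The entropy inequality $\log\mathbb P(E)\ge-(H(\mathbb P'|\mathbb P)+\log2)/\mathbb P'(E)$ now gives

$$\liminf_Mr^{-1}\log\mathbb P(\Pi_M\in O)\ge-J_0(h).$$

Continuity of $\Lambda$ yields the lower bound in (14).

**The case $T=0$: upper bound.** The reversed entropy arises here as it does for random spectral measures (Gamboa and Rouault, 2011).

Let $\phi_1=1,\phi_2,\dots$ be dense among the positive continuous functions on $[0,R]$. The continuous functions

$$H_j(\mu,\nu)=\max_{i\le j}\Big\{\int\log\phi_i\,d\mu-\log\int\phi_i\,d\nu\Big\}\ge0$$

increase to $H(\mu|\nu)$. Put $S_M=M^{-2}\sum_kk\,H_{\lceil L\rceil}(\mu^k,\nu^k)$.

For positive $b_i$, polar coordinates in a product of Gamma integrals give $\mathbb E(\sum_iw_i^kb_i)^{-k\zeta}=\prod_ib_i^{-\zeta}$. Bound the exponential of each maximum by a sum, and condition successively on the rows. This gives $\mathbb E\,e^{rS_M}\le\lceil L\rceil^M=e^{o(r)}$. Therefore

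$$r^{-1}\log\mathbb E\,e^{r\Lambda(h_M)}\le\sup_{\rm weights}\{\Lambda(h_M)-S_M\}+o(1).$$

By compactness, it remains to show that $h_M\to h$ implies $\liminf S_M\ge J_0(h)$, for deterministic weights.

Pass to a subsequence which attains the lower limit and along which $dt\,\delta_{\nu^{\lceil Mt\rceil}}\to dt\,V_t(d\nu)$. Take the limit with $H_j$ in place of $H_{\lceil L\rceil}$, and then let $j\to\infty$. We obtain

$$\liminf S_M\ge\int_0^1t\int H(\mu_t|\nu)\,V_t(d\nu)\,dt.\tag{16}$$

By (5) and (6), $\int_0^s\log m_{\nu^{\lceil Mt\rceil}}(z)\,dt\to\int_0^s\log m_{\nu_t}(z)\,dt$. Hence, for almost every $t$ and all $z$,

$$\log m_{\nu_t}(z)=\int\log m_\nu(z)\,V_t(d\nu).$$

The function $v\mapsto\log\operatorname{Im}e^v=\operatorname{Re}v+\log\sin\operatorname{Im}v$ is concave on $0<\operatorname{Im}v<\pi$. Thus

$$\log\operatorname{Im}m_{\nu_t}(z)\ge\int\log\operatorname{Im}m_\nu(z)\,V_t(d\nu).$$

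Since $\pi^{-1}\operatorname{Im}m_\nu(\cdot+i\eta)$ is the density of $P_\eta*\nu$, it follows that

$$H(\mu_{t,\eta}|\nu_{t,\eta})\le\int H(\mu_{t,\eta}|P_\eta*\nu)\,V_t(d\nu)\le\int H(\mu_t|\nu)\,V_t(d\nu).$$

Let $\eta\to0$ and use the lower semicontinuity of $H$. The right-hand side of (16) is then at least $J_0(h)$. ∎

### A.4: Proof of Lemma 4

Put $g_M(e)=L^{1+q-p}\prod_i(u_i+e)/\prod_j(v_j+e)$. By (2),

$$c_\lambda=\prod_{\rm cells}\frac{(L+e)\,g_M(e)}{(\mathsf a+\zeta\mathsf l+1)(\mathsf a+\zeta\mathsf l+\zeta)}.\tag{17}$$

All contents exceed $-L$, and $g_M(Le)/L\to g(e)$ locally uniformly on $[-1,\infty)$. Moreover, $g_M(Le)/L\sim e^{p-q}$ as the content $e$ tends to infinity, uniformly in large $M$. Hence there are constants $A$ and $\vartheta\in(0,1)$ such that, for large $M$,

$$AL\ge L+1,\qquad\bar\rho\,g_M(e)\le\vartheta\,(AL+e)\quad\text{for all }e\ge-L.\tag{18}$$

**(i)** Draw the cell $(i,j)$ as the rectangle $(\frac{i-1}M,\frac iM]\times[\frac{j-1}L,\frac jL)$, which has area $1/r$. Divide each of the four factors in (17) by $L$. Then $r^{-1}\log c_\lambda$ is an integral over $\{s<f_\lambda(t)\}$.

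Since $f_\lambda\to f$ and $f_\lambda^*\to f^*$ almost everywhere, the four rescaled factors converge almost everywhere to

$$1+[s]-t,\qquad g([s]-t),\qquad k_f,\qquad k_f-T.$$

They are uniformly bounded above. They are bounded below, respectively, by $1-t$, a positive constant, $f_\lambda(t)-s$ and $f^*_\lambda(s)-t$. Their logarithms are therefore bounded in $L^2$, and the integrals converge.

**(ii)** Let $z_\lambda=c_\lambda\Phi_\lambda(\mathbf x)\Phi_\lambda(\mathbf y)\ge0$, so that $z_\emptyset=1$. By (4) and (18),

$$z_\lambda\le\vartheta^{|\lambda|}(AL)_\lambda C_\lambda(\mathbf 1).$$

Then (2) gives $Z\le(1-\vartheta)^{-Ar}$. It also gives, for a large enough constant $D$,

$$\sum_{|\lambda|>Dr}z_\lambda\le\vartheta^{Dr/2}(1-\sqrt\vartheta)^{-Ar}\le1.$$

Now let $|\lambda|\le Dr$. Put $m=\lfloor KL\rfloor$ and $\bar\lambda_i=\min(\lambda_i,m)$. Call a row *long* if $\lambda_i>KL$. There are at most $DM/K$ long rows. We compare $z_\lambda$ with $z_{\bar\lambda}$ using four facts.

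- By (4), $\Phi_\lambda(\mathbf x)\Phi_\lambda(\mathbf y)\le\bar\rho^{|\lambda|-|\bar\lambda|}\Phi_{\bar\lambda}(\mathbf x)\Phi_{\bar\lambda}(\mathbf y)$.
- Rows which are not long contribute the same factors to $c_\lambda$ and $c_{\bar\lambda}$.
- In a long row, the denominator of the cell $(i,j)$ of $\bar\lambda$ is at most $(m-j+AL)^2$.
- For a removed cell $(i,j)$, the numerator multiplied by $\bar\rho$ is at most $(j-1+AL)^2$.

The last two bounds multiply to $\prod_{\mathsf a=0}^{\lambda_i-1}(\mathsf a+AL)^2$ in row $i$. Hence $z_\lambda\le e^Wz_{\bar\lambda}$, where

$$W=\sum_{\text{cells in long rows of }\lambda}\Big[\log\frac{\mathsf a+AL}{\mathsf a+1}+\log\frac{\mathsf a+AL}{\mathsf a+\zeta(\mathsf l+1)}\Big].$$

Set aside the second logarithm for cells with $\mathsf a=0$. Since $\log(1+u)\le\sqrt u$, the remaining terms of row $i$ sum to at most

$$2\sum_{j\le\lambda_i}\sqrt{AL/j}\le4\sqrt{AL\lambda_i}.$$

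By the Cauchy–Schwarz inequality, their total over the long rows is at most $4Dr\sqrt{A/K}$.

For the terms set aside, let $k_j$ be the number of rows of length $j$. The last cells of these rows have legs $0,\dots,k_j-1$. Apply $y^k/k!\le\exp y$ with $y=AM\exp(-j/\sqrt K)$. This bounds their total by

$$\sum_{j>KL}\log\frac{(AM)^{k_j}}{k_j!}\le AM\,\frac{\exp(-L\sqrt K)}{1-\exp(-1/\sqrt K)}+\frac{Dr}{\sqrt K}.$$

Since $L$ is bounded below, $W\le\delta_Kr$, where $\delta_K\to0$ as $K\to\infty$. There are $e^{O(\sqrt r)}$ partitions of size at most $Dr$. Thus $Z\le1+e^{\delta_Kr+O(\sqrt r)}Z^K$, which proves (ii).

**(iii)** The first inequality is the monotonicity noted after (4). For the second, put $G_\lambda=\prod_{\rm cells}g_M(e)$, so that

$$Z^K=\sum_{\lambda_1\le KL}G_\lambda C_\lambda(\mathbf x)\Phi_\lambda(\mathbf y).$$

If $\kappa\nearrow\lambda$ and $\lambda_1\le KL$, then $G_\lambda\le C'_KL\,G_\kappa$. The two identities in (3) therefore give, for non-negative arguments,

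$$\sum_i\partial_{y_i}Z^K\le C'_KL\sum_{\kappa_1\le KL}G_\kappa\Phi_\kappa(\mathbf y)\sum_{\lambda:\,\kappa\nearrow\lambda}\binom\lambda\kappa C_\lambda(\mathbf x)=C'_KL\Big(\sum_ix_i\Big)Z^K.$$

The same bound holds with $\mathbf x$ and $\mathbf y$ exchanged. Hence the derivative of $\log Z^K(\mathbf x+\varepsilon\mathbf 1,\mathbf y+\varepsilon\mathbf 1)$ in $\varepsilon\in[0,1]$ is at most $C_Kr$. Integrating proves (iii). ∎

### A.5: Proof of Lemma 5

Let $\mathsf P_Y$ denote the orthogonal projection onto the column space of $Y$. By Section 3,

$$\sum_i\theta_i^k=\operatorname{tr}(\mathsf P_X\mathsf P_Y)^k,$$

where $X$ and $Y$ have $N_1+N_2$ rows, and $N_1$ and $M$ columns respectively. To describe them, let $\mathsf R=\operatorname{diag}(\boldsymbol\rho)$, and let the $Z_j$ be independent standard Gaussian matrices.

- In case (I), $X=\sqrt M\binom{I}{0}$ and $Y=\binom{Z_1(I-\mathsf R)^{-1/2}}{Z_2}$.
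- In case (II), $X$ is the same and $Y=\binom{Z_1+\Delta}{Z_2}$, where $\Delta'\Delta=M\mathsf R$.
- In case (III), $X=Z_3$ and $Y=Z_3\binom{\mathsf R^{1/2}}{0}+Z_4(I-\mathsf R)^{1/2}$.

In Hilbert–Schmidt norm, $X$ and $Y$ are Lipschitz functions of the Gaussian entries, uniformly in $M$.

There is $s>0$ such that, with probability tending to one, all singular values of $X$ and $Y$ exceed $s\sqrt M$. This is the standard bound for Gaussian matrices whose aspect ratio stays away from one. In cases (I) and (II) it applies because $Y'Y\ge Z_2'Z_2$. In case (III), each of $X$ and $Y$ is itself a standard Gaussian matrix.

Put $\tilde{\mathsf P}_Y=\min(YY'/(s^2M),1)$, defined by functional calculus, and define $\tilde{\mathsf P}_X$ likewise. The map $Y\mapsto\tilde{\mathsf P}_Y$ is $O(M^{-1/2})$-Lipschitz in Hilbert–Schmidt norm. To see this, apply the Lipschitz function $u\mapsto\min(u^2/s^2,1)$ to the symmetric dilation of $Y/\sqrt M$.

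Almost surely, $\operatorname{tr}\mathsf P_X=N_1$ and $\operatorname{tr}\mathsf P_Y=M$. Hence the three quantities

$$M^{-1}\operatorname{tr}(\tilde{\mathsf P}_X\tilde{\mathsf P}_Y)^k,\qquad M^{-1}\operatorname{tr}(\mathsf P_X-\tilde{\mathsf P}_X),\qquad M^{-1}\operatorname{tr}(\mathsf P_Y-\tilde{\mathsf P}_Y)$$

agree almost surely with $O(1/M)$-Lipschitz functions of the Gaussian entries. By Gaussian concentration, each deviates from its median by more than $\delta$ with probability at most $2\exp(-c\delta^2M^2)$. The last two have median zero for large $M$.

Since $0\le\tilde{\mathsf P}\le\mathsf P$, the first quantity differs from $M^{-1}\sum_i\theta_i^k$ by at most $k$ times the sum of the other two. The lemma follows with $m_{k,M}$ equal to the median of the first. ∎

## References

Baker, T. H. and Forrester, P. J. (1997). The Calogero–Sutherland model and generalized classical polynomials. *Comm. Math. Phys.* 188.

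Benaych-Georges, F., Cuenca, C. and Gorin, V. (2022). Matrix addition and the Dunkl transform at high temperature. *Comm. Math. Phys.* 394.

Bertucci, C., Debbah, M., Lasry, J.-M. and Lions, P.-L. (2022). A spectral dominance approach to large random matrices. *J. Math. Pures Appl.* 164.

Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78.

Cremaschi, A., Wertz, T. M. and De Iorio, M. (2023). Repulsion, chaos and equilibrium in mixture models. arXiv:2306.10669.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Dubbs, A. and Edelman, A. (2014). The Beta-MANOVA ensemble with general covariance. *Random Matrices Theory Appl.* 3.

Forrester, P. J. (2010). *Log-Gases and Random Matrices*. Princeton University Press.

Gamboa, F. and Rouault, A. (2011). Large deviations for random spectral measures and sum rules. *Appl. Math. Res. Express*. arXiv:0804.4322.

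García-Zelada, D. (2019). A large deviation principle for empirical measures on Polish spaces: application to singular Gibbs measures. *Ann. Inst. Henri Poincaré Probab. Stat.* 55.

Guionnet, A. and Huang, J. (2023). Asymptotics of rectangular spherical integrals. *J. Funct. Anal.* 285.

Guionnet, A. and Huang, J. (2024). Asymptotics of symmetric polynomials: a dynamical point of view. arXiv:2409.04621.

Guionnet, A. and Maïda, M. (2005). Character expansion method for the first order asymptotics of a matrix integral. *Probab. Theory Related Fields* 132.

Guionnet, A. and Zeitouni, O. (2002). Large deviations asymptotics for spherical integrals. *J. Funct. Anal.* 188.

Hiai, F. and Petz, D. (2006). Large deviations for functions of two random projection matrices. *Acta Sci. Math. (Szeged)* 72.

James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.* 35.

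Johnston, S. G. G. and Prochno, J. (2024). The macroscopic shape of Gelfand–Tsetlin patterns and free probability. arXiv:2410.10754.

Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. *Ann. Statist.* 48.

Kadell, K. W. J. (1997). The Selberg–Jack symmetric functions. *Adv. Math.* 130.

Kerov, S. (1998). Interlacing measures. *Amer. Math. Soc. Transl. Ser. 2* 181.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Okounkov, A. and Olshanski, G. (1997). Shifted Jack polynomials, binomial formula, and applications. *Math. Res. Lett.* 4.

Petralia, F., Rao, V. and Dunson, D. B. (2012). Repulsive mixtures. *Adv. Neural Inf. Process. Syst.* 25.

Stanley, R. P. (1989). Some combinatorial properties of Jack symmetric functions. *Adv. Math.* 77.

Wang, S. and Zeng, Q. (2026). Lower tail large deviations of the extreme eigenvalue of β-ensembles. arXiv:2611.41242.
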